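# Lower bounds on the sparsity of algebraic representatives of Bayesian network structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard imset of a Bayesian network structure over $n$ variables has at most $2n$ non-zero entries, and the usual quality criteria are affine functions of it. We ask how much sparser any vector with the latter property can be. For vectors of the least possible dimension $2^n-n-1$ and all sufficiently large $n$, the optimal worst-case number of non-zero entries is exactly $2n-4$. A trivial reduction of the standard imset attains this bound. Every representation of that dimension which attains it agrees with the reduced standard imset, up to scaling and order, in all but $14n$ coordinates. We also determine the asymptotic gain from $2^{o(n)}$ additional coordinates; in particular, the leading term $2n$ cannot be lowered without exponentially many of them. Finally, the imsets proposed for maximal ancestral graphs keep exponentially many non-zero entries, in the worst case, under every invertible affine change of coordinates.

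**Keywords:** Bayesian network structure; standard imset; characteristic imset; sparsity; lower bound

## 1. Introduction

This paper is motivated by the algebraic approach to learning Bayesian network structures. In this approach an acyclic directed graph $G$ over $n$ variables is replaced by its *standard imset* $u_G$. Every decomposable, score-equivalent criterion $\mathcal Q$ then takes the form

$$\mathcal Q(G,D)=s_D-\langle t_D,u_G\rangle ,$$

where the number $s_D$ and the *data vector* $t_D$ are computed from the database $D$ [14, Chapter 8]. Studený and Vomlel [16] showed how to pass between $u_G$ and the essential graph in polynomial time. Their complexity bounds rest on the fact that $u_G$, although exponentially long, has at most $2n$ non-zero entries [16, Sections 2.3 and 8]. The same fact allows one to score a structure by reading at most $2n$ entries of the data vector.

Two other vectors are commonly used for the same purpose; see [3, 15] for comparisons. The *characteristic imset* [9] has the least possible dimension $2^n-n-1$, but all its entries may be non-zero. The *family-variable vector* [11] has at most $n-1$ non-zero entries, but it is about $n/2$ times longer. The sparsity of the standard imset has also been noted as an advantage for cyclic graphs [12]. We know of no earlier lower bound for arbitrary representatives of Bayesian network structures. A routine counting argument gives about $n/2$ in the least dimension.

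We consider all real vectors of which the criteria are affine functions, and prove the following.

- In the least dimension and for large $n$, some graph needs $2n-4$ non-zero entries. The standard imset attains this bound after a shift and the omission of its $n+1$ dependent entries (Theorem 1).
- Under the same assumptions, attaining the bound forces all but $14n$ of the $2^n-n-1$ coordinates to be multiples of entries of this reduced standard imset (Theorem 2).
- With $2^L$ additional coordinates, where $1\le L=o(n)$, the optimum is $2n-(2+o(1))L/\log_2(n/L)+O(1)$. We also find its asymptotic value when $L/n\to\infty$ (Theorem 3).
- The imsets of maximal ancestral graphs [1, 10] need $\Omega((3/2)^{n/2})$ non-zero entries in every affine coordinate system, already for bidirected forests (Theorem 4).

In the language of complexity theory, we study the number of probes of a linear data structure, or equivalently the outer dimension of Paturi and Pudlák [13]; see [4]. Trade-offs between redundancy and probes for other problems appear in [4, 6]. Our starting point is familiar from lower bounds based on codes [5]: if every admissible coordinate is non-zero on many inputs, then some input has many non-zero coordinates. Here coordinates correspond to cuts in a cube, much as in the minimum cut basis problem [2]. The difficulty is that the contributions of different nodes to one coordinate may cancel, while an exact bound requires the total error over all coordinates to be less than one.

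Section 2 fixes the terminology, and Section 3 introduces the random graph behind the lower bounds. Section 4 treats the least dimension, Section 5 larger dimensions and Section 6 ancestral graphs. The longer proofs are collected in the Appendix.

## 2. Basic concepts

Throughout, $N$ is a set of $n\ge3$ variables and $\Lambda=\{S\subseteq N;\ |S|\ge2\}$, so that $|\Lambda|=2^n-n-1$. We write $S+a$ and $S-a$ for $S\cup\{a\}$ and $S\setminus\{a\}$. The number of non-zero entries of a vector $x$ is denoted by $\|x\|_0$. Asymptotic notation refers to $n\to\infty$.

### 2.1. Graphs and families

Except in Section 6, a *graph* is an acyclic directed graph. A *family* is a pair $(a|P)$ with $a\in N$ and $P\subseteq N-a$. Its *order* is $|P|$, its *lower set* is $P$ and its *upper set* is $P+a$. Families are thus the edges of the cube formed by the subsets of $N$. The family $(a|P)$ *occurs* in $G$ if $pa_G(a)=P$.

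### 2.2. The reduced standard imset and scores

Let $\delta_S$ be the indicator of the set $S$ among the subsets of $N$. The standard imset is

$$u_G=\delta_N-\delta_\emptyset+\sum_{a\in N}\{\delta_{pa_G(a)}-\delta_{pa_G(a)+a}\}.$$

The *reduced standard imset* $v_G$ is the restriction of $u_G-\delta_N$ to $\Lambda$. The omitted entries can be recovered from the identities $\sum_Su_G(S)=0$ and $\sum_{S\ni a}u_G(S)=0$ for $a\in N$.

**Lemma 2.1.** *Every graph $G$ satisfies $\|v_G\|_0\le2n-4$.*

**Proof.** Take a topological order $a_1,\dots,a_n$. The node $a_1$ contributes no term to $v_G$, the node $a_2$ at most one, and every other node at most two. If $a_2$ and $a_3$ contribute three terms together, then the two terms at $\{a_1,a_2\}$ cancel. Hence $\|v_G\|_0\le 2+2(n-3)$. □

By a *score* we mean an affine function of $u_G$, that is, a function

$$f(G)=f_0+\sum_{a\in N}\Delta(a|pa_G(a)),\qquad \Delta(a|P)=t(P+a)-t(P),\tag{1}$$

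where $f_0\in\mathbb R$ and $t$ is a real set function. Subtracting a modular function from $t$ changes the sum by a constant. We may therefore take $t$ *normalized*, that is, zero outside $\Lambda$.

For normalized $t$, the number $f_0$ is the value at the empty graph. Moreover, $f_0+\Delta(a|P)$ is the value at the graph $G_{a|P}$ whose only arrows lead from $P$ to $a$. This has two consequences.

- The scores form a linear space $\mathcal V$ of dimension $|\Lambda|+1$.
- The values of $f$ on graphs of in-degree at most three determine the normalized $t$ on all sets of size at most four.

We will use the following known fact [3, Lemma 5]. Suppose that $f(G)=f_0+\sum_ao(a|pa_G(a))$, where $o(a|\emptyset)=0$, and that $f$ is constant on Markov equivalence classes. Then $f$ is a score.

### 2.3. Representations

A *representation* is a map $G\mapsto x_G\in\mathbb R^M$ such that every score is an affine function of $x_G$. Its *coordinates* are the functions $x_i\colon G\mapsto x_G(i)$. Its *sparsity* is $\max_G\|x_G\|_0$, and its *redundancy* is $M-|\Lambda|$.

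The span of the coordinates and the constant $1$ contains $\mathcal V$, so the redundancy is non-negative. If it is zero, then $1,x_1,\dots,x_M$ is a basis of $\mathcal V$.

We require neither integrality nor efficient computability of $x_G$. Equivalent graphs may have different vectors. This last freedom is immaterial, since one may use the vector of one fixed graph for its whole equivalence class.

The next lemma shows that it is enough to ask for a single criterion to be affine.

**Lemma 2.2.** *Suppose that, for binary variables and every database $D$, the criterion $\mathrm{BIC}(G,D)$ is an affine function of $x_G$. Then $x$ is a representation.*

**Proof.** Let $h_D$ be the empirical entropy function. Up to a penalty depending only on $G$ and $|D|$, the criterion equals
$$-|D|\sum_a\{h_D(pa_G(a)+a)-h_D(pa_G(a))\}.$$
Let $D_0$ list each configuration once. For $S\in\Lambda$, let $D_S$ list twice each configuration of even parity on $S$. Both databases have length $2^n$. Their entropy functions differ by $\ln 2\cdot t_S$, where $t_S(T)=1$ if $S\subseteq T$ and $t_S(T)=0$ otherwise. Thus the score given by $t_S$ is affine in $x_G$. The functions $t_S$, $S\in\Lambda$, span all normalized set functions. □

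## 3. A random graph

Let $n$ be large and put

$$\nu=\lceil\ln n\rceil,\qquad\theta=n^{-1/2},\qquad\varepsilon=n^{-5/4}.$$

The random graph $\mathbf G$ over $N$ is generated as follows.

1. Choose a uniformly random order $a_1,\dots,a_n$ of $N$.
2. Give $a_1$ and $a_2$ no parents. For $3\le j\le\nu$, put $pa(a_j)=\{a_{j-2},a_{j-1}\}$.
3. Independently for each $j>\nu$, choose the size $0$, $2$ or $3$ with probability $\varepsilon$, $\theta$ or $1-\varepsilon-\theta$, respectively. Let $pa(a_j)$ be a uniformly random subset of $\{a_1,\dots,a_{j-1}\}$ of that size.

The fixed beginning prevents coincidences among the first parent sets. The rare empty parent sets will be used to control cancellation.

**Lemma 3.1.** *Let $f_1,\dots,f_M$ be scores over $N$. Suppose that every score agrees, on all graphs of in-degree at most three, with a linear combination of $1,f_1,\dots,f_M$. Then*

$$\sum_{i=1}^M\min\Big\{\Pr[f_i(\mathbf G)\ne0],\ \frac1n\Big\}\ \ge\ 2n-4-o(1),$$

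*where the error term depends only on $n$.*

The proof is given in Section A.1.

## 4. Representations of the least dimension

**Theorem 1.** *There is $n_0$ such that, for $n\ge n_0$, the least sparsity of a representation of dimension $2^n-n-1$ is exactly $2n-4$. In each such representation, some graph of in-degree at most three has at least $2n-4$ non-zero entries.*

**Proof.** The upper bound is Lemma 2.1. Choose $n_0$ so that the error in Lemma 3.1 is less than one for $n\ge n_0$. The coordinates satisfy the assumption of that lemma, so the expectation of the integer $\|x_{\mathbf G}\|_0$ exceeds $2n-5$. □

Optimality nearly determines the representation. This gives a justification of the word "standard" that complements the one in Remark 1 of [16].

**Theorem 2.** *Let $n$ be sufficiently large, and let $x$ be a representation of dimension $2^n-n-1$ and sparsity $2n-4$. Then all but at most $14n$ coordinates have the form*

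$$x_G(i)=\lambda_i\,v_G(S_i)\quad\text{for all }G,$$

*with $\lambda_i\neq0$ and distinct sets $S_i\in\Lambda$.*

The proof is given in Section A.2. The exceptional coordinates cannot be excluded altogether.

**Example 1.** Let $\sigma_j(G)$ be the number of nodes with exactly $j$ parents. It is the score given by the indicator of $|T|>j$. Hence $g=2\sigma_0+\sigma_1-4$ is a non-constant score.

If $g(G)>0$, counting terms gives $\|v_G\|_0\le2n-5$. If $g(G)<0$, then $\sigma_0=\sigma_1=1$, so the first three nodes of a topological order are mutually adjacent. They contribute a single term, and again $\|v_G\|_0\le2n-5$.

Exchanging a suitable coordinate of $v$ for $g$ therefore gives another representation of the least dimension with sparsity at most $2n-4$. Since $g$ is non-zero at the empty graph, it is not a multiple of an entry of $v$.

## 5. Representations with redundancy

Let $\kappa(n,r)$ be the least sparsity of a representation with redundancy at most $r$.

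### 5.1. Most coordinates are scores

When $r>0$, the coordinates need not be scores, so Lemma 3.1 does not apply directly. We use the fact that scores are characterized by short linear equations.

**Lemma 5.1.** *Let $x$ map a finite set $\mathcal G$ to vectors with at most $k$ non-zero entries. Let $U$ be the span of its coordinates and the constant $1$. Consider a system of homogeneous linear equations for functions on $\mathcal G$, each involving the values at no more than four points. If the solutions in $U$ have codimension at most $r$ in $U$, then all but at most $4kr$ coordinates are solutions.*

**Proof.** Within $U$, the system is equivalent to a subsystem of at most $r$ equations. These involve at most $4r$ points. All but at most $4kr$ coordinates vanish at all these points, and hence satisfy the subsystem. □

**Corollary 5.1.** *In a representation of sparsity $k$ and redundancy at most $r$, all but at most $4kr$ coordinates are scores.*

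**Proof.** Let $G^{-a}$ be $G$ without the arrows into $a$, and let $G_\emptyset$ be the empty graph. Consider the equations

$$f(G)-f(G^{-a})=f(G_{a|pa_G(a)})-f(G_\emptyset),$$

together with $f(G)=f(H)$ for equivalent $G$ and $H$. Every score satisfies them. Conversely, the first group implies that $f$ is a constant plus a sum over the families of $G$, and the second then makes $f$ a score by Section 2.2. Since $\dim U\le|\Lambda|+r+1$, Lemma 5.1 applies. □

### 5.2. The trade-off

**Lemma 5.2.** *If $0\le s\le n-n_0$ and $\binom ns>8nr\binom{s+4}4$, then $\kappa(n,r)\ge2(n-s)-4$.*

**Proof.** Consider a representation of redundancy at most $r$. We may assume that its sparsity is at most $2n$. Call a coordinate *good* if it is a score, and let $\mathcal V'$ be the span of $1$ and the good coordinates. By Corollary 5.1, adding at most $8nr$ functions to $\mathcal V'$ gives a space containing $\mathcal V$. So $\mathcal V'$ has codimension at most $8nr$ in $\mathcal V$.

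Let $\mathcal T$ be the space of all set functions $t$, normalized or not, whose scores (1) lie in $\mathcal V'$. Its orthogonal complement $\mathcal T^\perp$ has dimension at most $8nr$. We can therefore mark at most $8nr$ subsets of $N$ so that every non-zero element of $\mathcal T^\perp$ is non-zero at a marked set.

For $A\subseteq N$ with $|A|=s$, put
$$\mathcal I_A=\{A\cup S;\ S\subseteq N\setminus A,\ |S|\le4\}.$$
A given set lies in at most $\binom{s+4}4$ of these classes. By the assumption, some $\mathcal I_A$ contains no marked set. Then no non-zero element of $\mathcal T^\perp$ is supported in $\mathcal I_A$. Equivalently, every function on $\mathcal I_A$ is the restriction of an element of $\mathcal T$.

Extend each graph over $N\setminus A$ to a graph over $N$ by adding all arrows from $A$ to $N\setminus A$. A score with set function $t$ then becomes a score over $N\setminus A$ with set function $S\mapsto t(A\cup S)$. By the choice of $A$, the good coordinates satisfy the assumption of Lemma 3.1 over $N\setminus A$. Hence at least $2(n-s)-4$ of them are non-zero at some graph. □

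**Lemma 5.3.** *If $1\le s\le n$ and $b\ge1$ are integers and $r\ge\binom ns4^{sb}$, then $\kappa(n,r)\le2(n-s)+\lceil s/b\rceil$.*

**Proof.** Keep the coordinates indexed by $\Lambda$. Add one coordinate for each non-empty collection of at most $b$ families whose upper sets lie in a common $s$-element set. Such a set contains $s2^{s-1}\le4^s$ families, so at most $r$ coordinates are added.

Given $G$, fix a topological order and split its first $s$ nodes into $\lceil s/b\rceil$ groups of size at most $b$. For each group, put $1$ at the coordinate of its collection of families. Put $0$ at the other new coordinates. On $\Lambda$, take the sum of $\delta_{pa_G(a)}-\delta_{pa_G(a)+a}$ over the remaining $n-s$ nodes. Then $v_G$ is a linear function of the resulting vector. □

For subexponential $r$, the two lemmas agree to the second order.

**Theorem 3.** *Let $r=r(n)\ge2$ and $L=\log_2r$.*

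*(i) If $L=o(n)$, then*
$$\kappa(n,r)=2n-(2+o(1))\,\frac{L}{\log_2(n/L)}+O(1).$$

*(ii) For every $\rho>0$ there is $\alpha>0$ such that $L\ge\rho n$ implies $\kappa(n,r)\le2n-\lfloor\alpha n\rfloor$.*

*(iii) If $L/n\to\infty$, then $\kappa(n,r)=(1+o(1))\,n^2/(2L)+O(1)$.*

The proof is given in Section A.3. In particular, polynomially many additional coordinates save only a bounded number of non-zero entries.

## 6. Remarks on ancestral graphs

Hu and Evans [10] define a characteristic imset $c_G$ for maximal ancestral graphs. They obtain a "standard" imset from it by an invertible affine transformation; a parallel construction is in [1]. We need only the case in which all edges are bidirected. Then, for non-empty $S$, one has $c_G(S)=1$ if $S$ induces a connected subgraph and $c_G(S)=0$ otherwise.

For acyclic directed graphs, a change of coordinates turns the dense characteristic imset into a sparse vector. The next theorem shows that this is impossible in the wider class.

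**Theorem 4.** *Let $\mathcal G$ be a class of maximal ancestral graphs over $N$ containing all bidirected forests, and put $m=\lfloor(n-1)/2\rfloor$. Suppose that $c_G$ is an affine function of $x_G\in\mathbb R^M$ on $\mathcal G$, and that $M$ exceeds the affine dimension of $\{c_G;\ G\in\mathcal G\}$ by at most $r$. Then*

$$\max_{G\in\mathcal G}\|x_G\|_0\ \ge\ \frac{3^m-1}{2^m+4r}.$$

*If $x_G$ is also an affine function of $c_G$, then, whatever $M$ is, some bidirected forest has $\|x_G\|_0\ge(3^m-1)/2^m$.*

**Proof.** Choose distinct nodes $z,a_1,b_1,\dots,a_m,b_m$, and leave the remaining node, if any, isolated. For each $j$, choose one of four sets of bidirected edges:

$$O_1=\{za_j,a_jb_j\},\quad O_2=\{zb_j\},\quad O_3=\{za_j,zb_j\},\quad O_4=\{a_jb_j\}.$$

This gives a class $\mathcal B$ of $4^m$ forests. Let $W$ be the space of functions on $\mathcal B$ satisfying

$$f(O_1)+f(O_2)=f(O_3)+f(O_4)\tag{2}$$

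for every $j$ and every choice at the other indices. If $f\in W$ is non-zero, then (2) shows that at least two of its four slices at the last index are non-zero. By induction, $f$ has at least $2^m$ non-zero values. This is the usual distance bound for product codes.

We claim that each function $G\mapsto c_G(S)$ on $\mathcal B$ lies in $W$. If $z\notin S$, or if $S$ contains the remaining node, the function is constant unless $S=\{a_j,b_j\}$. In that case its values at $O_1,\dots,O_4$ are $(1,0,0,1)$. For any other $S$, the function is a product over $j$ of the factors

$$(1,1,1,1),\quad(1,0,1,0),\quad(0,1,1,0),\quad(1,0,1,0),$$

according as $S\cap\{a_j,b_j\}$ is $\emptyset$, $\{a_j\}$, $\{b_j\}$ or $\{a_j,b_j\}$. All these vectors satisfy (2), which proves the claim.

The first three factors are linearly independent, so the products span a space of dimension $3^m$. Hence at least $3^m-1$ coordinates of $x$ are not identically zero on $\mathcal B$.

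Put $k=\max_G\|x_G\|_0$. By Lemma 5.1, applied to the equations (2), all but at most $4kr$ coordinates restrict to elements of $W$. Averaging over $\mathcal B$ gives $k\ge(3^m-1-4kr)/2^m$, which is the first assertion. Under the additional assumption, every coordinate restricts to an element of $W$, and the same average gives the second. □

## 7. Conclusions

Among representations of the least dimension, and for large $n$, the bound $2n$ of [16] can be improved by exactly four. The improvement needs only a shift and the omission of dependent entries, and every optimal representation consists almost entirely of multiples of the remaining entries. Lowering the leading term requires exponentially many additional coordinates. These results concern the number of non-zero entries of vectors in which scores are affine. They do not restrict non-linear encodings, such as the essential graph itself.

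Three questions remain open. We have not estimated $n_0$, and we do not know whether Theorem 1 holds for all $n\ge3$. We do not know whether $14n$ in Theorem 2 can be replaced by a constant. Finally, the asymptotic value of $\kappa(n,2^{\rho n})/n$ for fixed $\rho>0$ is not determined here.

## Appendix A

### A.1. The proof of Lemma 3.1

All estimates below are uniform in the scores considered, and $n$ is assumed to exceed an absolute constant.

Let $F_d$ be the class of families of order $d$, and put $F=F_2\cup F_3$. Write $p(e)$ for the probability that $e\in F$ occurs in $\mathbf G$, and $p(e,e')$ for the probability that both $e$ and $e'$ occur. For $E\subseteq F$, put $p(E)=\sum_{e\in E}p(e)$.

The expected numbers of occurring families of orders two and three are

$$\mu_2=\nu-2+\theta(n-\nu),\qquad\mu_3=(1-\varepsilon-\theta)(n-\nu).$$

The law of $\mathbf G$ is invariant under permutations of $N$. Hence each $e\in F_d$ has probability $p_d=\mu_d/\big(n\binom{n-1}d\big)$, and

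$$p_2\sim2n^{-5/2},\qquad p_3\sim6n^{-3}.$$

For $2\le|S|\le4$, let $F(S)$ consist of the families in $F$ whose lower or upper set is $S$. Then $|F(S)|\le n$ and $p(F(S))=q_{|S|}$, where

$$q_2=(n-2)p_2\sim2n^{-3/2},\quad q_3=3p_2+(n-3)p_3\sim6n^{-2},\quad q_4=4p_3\sim24n^{-3}.$$

Each family in $F$ belongs to exactly two classes $F(S)$. Since $\varepsilon n\to0$, it follows that

$$\sum_{\ell=2}^4\binom n\ell q_\ell=2(\mu_2+\mu_3)=2n-4-o(1).\tag{3}$$

For $|S|=\ell$, let $\gamma_\ell$ be the sum of $p(e,e')$ over ordered pairs of distinct elements of $F(S)$.

**Lemma A.1.** *One has $\sum_{\ell=2}^4\binom n\ell\gamma_\ell=o(1)$. Moreover, for distinct $e,e'\in F$,*

$$p(e,e')=\begin{cases}O(n^{-4}\ln n)&\text{if both have order }2,\\ o(n^{-4})&\text{if their orders differ},\\ o(n^{-5})&\text{if both have order }3.\end{cases}$$

**Proof.** Consider families in $F$ occurring at positions $i<j$. The node $a_j$ lies in neither set of the earlier family. So the two families belong to a common class $F(S)$ only if $S=pa(a_j)$ is the lower or upper set of the earlier one. This never happens for $j\le\nu$.

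Let $j>\nu$. The expected number of earlier families of order two is at most $\nu+\theta j$, and each earlier family in $F$ has exactly one set of size three. Therefore

$$\sum_\ell\binom n\ell\gamma_\ell\le2\sum_{j=\nu+1}^n\left\{\frac{\theta(\nu+\theta j)}{\binom{j-1}2}+\frac j{\binom{j-1}3}\right\}=O\Big(\theta+\theta^2\ln n+\frac1\nu\Big)=o(1).$$

Next, let $I_h$ be the expected number of ordered pairs of distinct occurring families in $F$ whose upper sets share exactly $h$ nodes. The shared nodes belong to the lower set of the later family. Hence $h\le3$, and $h\le2$ if both families have order two.

For $j>\nu$, the set $pa(a_j)$ meets a given set of at most four predecessors in $h$ nodes with probability $O(j^{-h})$. Such positions contribute $O\big(\sum_{\nu<j\le n}j^{1-h}\big)$ to $I_h$. Pairs within the first $\nu$ positions contribute $O(\nu^2)$ to $I_0$, $O(\nu)$ to $I_1$ and $I_2$, and nothing to $I_3$. Thus

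$$I_0=O(n^2),\quad I_1=O(n),\quad I_2=O(\ln n),\quad I_3=o(1).$$

Suppose that $e$ and $e'$ have orders $d$ and $d'$ and that their upper sets share $h$ nodes. The orbit of $(e,e')$ under permutations of $N$ has at least $\binom n{d+d'+2-h}$ elements, all with the same probability. Hence $p(e,e')=O(I_h\,n^{h-d-d'-2})$, which gives the three estimates. □

Let $f$ be a score with normalized set function $t$, and put

$$E=\{e\in F;\ \Delta(e)\ne0\}.$$

The *level* of $f$ is the least $\ell\in\{2,3,4\}$ such that $t$ is not constant on $\{S;\ 2\le|S|\le\ell\}$. If there is no such $\ell$, the level is infinite.

The next lemma says that $E$ has at least the weight of a class $F(S)$, even when families outside that class are discounted. The discount will pay for cancellations.

**Lemma A.2.** *If $f$ has level $\ell\le4$, then there is a set $S$ of size $\ell$ with*

$$p(E\cap F(S))+\tfrac23\,p(E\setminus F(S))\ \ge\ q_\ell.\tag{4}$$

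**Proof.** Subtracting one constant from the values of $t$ on all sets of sizes two to four does not change $E$. We do so freely.

*Level 4.* We may assume that $t$ vanishes on pairs and triples. Take $S$ of size four with $t(S)\ne0$. Then $F(S)\subseteq E$.

*Level 3.* We may assume that $t$ vanishes on pairs. Take a triple $S$ with $t(S)\neq0$. The three families with upper set $S$ lie in $E$.

Suppose that $(z|S)\notin E$ for some $z\notin S$, so that $t(S+z)\ne0$. For $b\in S$, put $T=S+z-b$. If $t(T)=0$, then $(b|T)\in E$; otherwise $(z|S-b)\in E$. This gives three elements of $E\setminus F(S)$, each of probability at least $p_3$. Since $T$ determines $z$ and $b$, no family is obtained twice. Thus every element of $F(S)\setminus E$ is compensated for, and (4) follows.

*Level 2.* Call a node *mixed* if $t$ is not constant on the pairs containing it. Call $a$ a *corner* of the triple $\{a,b,z\}$ if $t(\{a,b\})\ne t(\{a,z\})$. We count corners as in Goodman's triangle count [7].

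A mixed node is a corner of at least $n-2$ triples. A triple whose pairs take exactly two values has two corners, and it is the upper set of at least one family in $E$. A triple whose pairs take three values has three corners, and it is the upper set of at least two such families. So $|E\cap F_2|$ is at least half the total number of corners.

If at least three nodes are mixed, this gives $p(E)\ge\frac32(n-2)p_2=\frac32q_2$, and (4) holds for any pair $S$.

Otherwise at most two nodes are mixed. Any two unmixed nodes form a pair, so all pairs containing an unmixed node have the same value, which we take to be zero. Since $t$ is not constant on pairs, there are exactly two mixed nodes $a,b$, and $S=\{a,b\}$ is the only pair with $t(S)\ne0$. If $(z|S)\notin E$, then $t(S+z)\neq0$. Consequently both $(a|\{b,z\})$ and $(b|\{a,z\})$ lie in $E\setminus F(S)$. These families are distinct for distinct $z$, and (4) follows. □

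**Lemma A.3.** *If $f$ has level $\ell\le4$, then $\Pr[f(\mathbf G)\ne0]\ge q_\ell-\gamma_\ell$.*

**Proof.** The value $f(\mathbf G)$ is $f_0$ plus the sum of $\Delta(e)$ over the occurring $e\in E$. We distinguish two cases.

**I.** Assume $p(E)\le12n^{-3/2}$. Then

$$|E\cap F_2|=O(n),\qquad|E\cap F_3|=O(n^{3/2}).$$

Let $Z$ be the number of occurring elements of $E$. If $f_0\ne0$, then
$$\Pr[f(\mathbf G)\ne0]\ge\Pr[Z=0]\ge1-p(E)>q_\ell.$$
So let $f_0=0$. The indicator of $Z=1$ is at least $Z-Z(Z-1)$, whence

$$\Pr[f(\mathbf G)\ne0]\ge\Pr[Z=1]\ge p(E)-\sum_{e,e'\in E,\ e\ne e'}p(e,e').\tag{5}$$

Take $S$ from Lemma A.2. Pairs within $F(S)$ contribute at most $\gamma_\ell$ to the last sum. Charge every other pair to a member outside $F(S)$. If both members are outside, choose one of maximal order.

By Lemma A.1, a family of order three is charged at most

$$O(n)\,o(n^{-4})+O(n^{3/2})\,o(n^{-5})=o(p_3).$$

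A family of order two is charged only for partners in $(E\cap F_2)\cup F(S)$. There are $O(n)$ of these, so its charge is $O(n^{-3}\ln n)=o(p_2)$.

The total charge is therefore at most $\frac13p(E\setminus F(S))$. Now (5) and (4) give the assertion.

**II.** Assume $p(E)>12n^{-3/2}$. Choose $E_0\subseteq E$ with
$$12n^{-3/2}<p(E_0)\le13n^{-3/2}.$$
Call a position $j$ *late* if $j>n/2$. Condition on the order of the nodes and on the parent sets at all positions that are not late. Then $f(\mathbf G)$ is a constant plus the sum of the independent variables $X_j=\Delta(a_j|pa(a_j))$ over late $j$.

Let $\pi_j$ be the conditional probability that the family of $a_j$ lies in $E_0$, and let $\pi$ be the sum of $\pi_j$ over late $j$. A given family of order two occurs at a late position with conditional probability at most $\theta/\binom{\lfloor n/2\rfloor}2=O(p_2)$. For order three the bound is $1/\binom{\lfloor n/2\rfloor}3=O(p_3)$. Hence, under every conditioning,

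$$\pi=O(n^{-3/2})\le\varepsilon .$$

The late positions account for a fraction $\frac12+o(1)$ of both $\mu_2$ and $\mu_3$. By symmetry, $\mathbb E\,\pi=(\frac12+o(1))\,p(E_0)$.

We now extract a fair coin from each $X_j$, a standard device in anti-concentration arguments. The variable $X_j$ is non-zero with probability at least $\pi_j$. It is zero with probability at least $\varepsilon\ge\pi_j$, because the parent set may be empty. It can therefore be generated as follows. With probability $2\pi_j$, declare $j$ *active*, draw a non-zero value from a suitable law, and toss a fair coin to choose between this value and zero. Otherwise draw $X_j$ from the residual law.

Some position is active with probability at least $1-\exp(-2\pi)\ge\pi$. In that event, fix everything except the coin at the first active position. At most one of its two outcomes gives $f(\mathbf G)=0$. So the conditional probability of $f(\mathbf G)\ne0$ is at least $\pi/2$. Averaging yields

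$$\Pr[f(\mathbf G)\ne0]\ge(3-o(1))\,n^{-3/2}>q_2\ge q_\ell.\qquad\square$$

**Proof of Lemma 3.1.** Put $w_\ell=q_\ell-\gamma_\ell$. By Lemma A.1, $\gamma_\ell=o(n^{-\ell})=o(q_\ell)$, so that

$$1/n>w_2>w_3>w_4>0.$$

By the assumption and Section 2.2, the normalized set functions of $f_1,\dots,f_M$ span all functions on $\{S;\ 2\le|S|\le\ell\}$, for each $\ell\le4$. Those of level greater than $\ell$ are constant on this class. Hence at least $\sum_{j=2}^\ell\binom nj-1$ of the scores have level at most $\ell$.

We can thus select $\binom n2-1$ scores of level two, another $\binom n3$ of level at most three, and another $\binom n4$ of level at most four. By Lemma A.3, the sum in Lemma 3.1 is at least

$$\sum_{\ell=2}^4\binom n\ell w_\ell-w_2 .$$

By (3) and Lemma A.1, this equals $2n-4-o(1)$. □

### A.2. The proof of Theorem 2

Each coordinate $x_i$ is a non-constant score. Let $t_i\ne0$ be its normalized set function, and define $\Delta_i$ as in (1).

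**I.** We first find a set $H$ of at most $6n$ indices such that every family $e$ has $\Delta_i(e)\ne0$ for at most two indices $i\notin H$.

Fix $a\in N$, and let $\mathbf G'$ be the random graph of Section 3 over $N-a$. For $P\subseteq N-a$, let $\mathbf G'_P$ be obtained by adding $a$ as a childless node with parent set $P$. Put $\beta_i(P)=\Pr[x_i(\mathbf G'_P)\ne0]$.

For fixed $P$, the coordinates are scores of the graph over $N-a$. Together with $1$ they span all such scores, since every set function on the subsets of $N-a$ extends to the subsets of $N$. Lemma 3.1 gives
$$\sum_i\min\{\beta_i(P),1/(n-1)\}\ge2n-6-o(1).$$
The sparsity assumption gives $\sum_i\beta_i(P)\le2n-4$. Subtracting, we obtain

$$\sum_i\max\Big\{\beta_i(P)-\frac1{n-1},\,0\Big\}\le2+o(1),\tag{6}$$

uniformly in $a$ and $P$.

Put $H_a=\{i;\ \beta_i(\emptyset)\ge0.3\}$. By (6), $|H_a|\le6$. Observe that

$$x_i(\mathbf G'_P)=x_i(\mathbf G'_\emptyset)+\Delta_i(a|P).$$

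If $i\notin H_a$ and $\Delta_i(a|P)\ne0$, it follows that $\beta_i(P)>0.7$. By (6), this holds for at most two indices. So $H=\bigcup_aH_a$ has the required property.

**II.** We use the edge-isoperimetric inequality for the $n$-cube [8]: at least $m(n-\log_2m)$ edges leave any set of $m$ vertices. By concavity, at least $2n-2$ edges leave a set if both it and its complement have two or more vertices.

If $t_i$ is non-zero at exactly one set, then $\Delta_i$ is non-zero at exactly $n$ families. Otherwise the support of $t_i$ has at least two elements, and its complement has at least $n+1$. In that case $\Delta_i$ is non-zero at no fewer than $2n-2$ families.

Let $J$ be the number of indices $i\notin H$ of the second kind. The cube has $n2^{n-1}$ edges, so Step I gives

$$n\,(2^n-n-1-|H|)+(n-2)J\le n2^n .$$

Hence $(n-2)J\le n(7n+1)$, and $J\le8n$ for $n\ge17$.

**III.** All but at most $14n$ indices therefore lie outside $H$ and satisfy
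$$x_G(i)=\xi_i+\lambda_iv_G(S_i)$$
for some $S_i\in\Lambda$, $\lambda_i\ne0$ and $\xi_i\in\mathbb R$. At the random graph $\mathbf G'_\emptyset$, such a coordinate vanishes with probability greater than $0.7$.

The entry of $v$ at $S_i$ vanishes there with probability $1-o(1)$. Indeed, it can be non-zero only if $S_i$ is the lower or upper set of an occurring family, which has probability $O(n^{-3/2})$. The two events intersect, so $\xi_i=0$. Finally, the sets $S_i$ are distinct because the coordinates are linearly independent. □

### A.3. The proof of Theorem 3

Logarithms are to base two. We use the bounds $(n/s)^s\le\binom ns\le(3n/s)^s$; the last expression increases with $s$ on $(0,n]$.

**(i)** Put $\lambda=\log(n/L)$ and $\sigma=L/\lambda$, so that $\lambda\to\infty$. Fix $0<\eta<1$.

For the lower bound, take $s=\lceil(1+\eta)\sigma\rceil+13$. Then $s=o(n)$, and $s\le15L$ for large $n$. Hence

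$$\log\binom ns\ge s(\lambda-4)\ge(1+\eta/2)L+13(\lambda-4)>L+6\log n .$$

For the last inequality, use $\lambda\ge\frac12\log n$ if $L\le\sqrt n$, and $\eta L/2>6\log n$ otherwise. Since $8n\binom{s+4}4\le n^6$, Lemma 5.2 gives

$$\kappa(n,r)\ge2n-2(1+\eta)\sigma-32 .$$

For the upper bound, take $s=\lfloor(1-\eta)\sigma\rfloor$ and $b=\lceil1/\eta\rceil$. If $s\ge1$, then for large $n$

$$\log\Big(\binom ns4^{sb}\Big)\le(1-\eta)\,\sigma\,\big(\lambda+\log\lambda+O_\eta(1)\big)\le L .$$

Lemma 5.3 now gives

$$\kappa(n,r)\le2n-(2-\eta)(1-\eta)\sigma+3 .$$

If $s=0$, the same inequality follows from Lemma 2.1. Since $\eta$ was arbitrary, (i) is proved.

**(ii)** Choose $0<\alpha<1$ with $\alpha\log(3/\alpha)+2\alpha\le\rho$. Apply Lemma 5.3 with $s=\lfloor\alpha n\rfloor$ and $b=1$, or Lemma 2.1 if $s=0$.

**(iii)** Consider a representation of sparsity $k$ and dimension $M\le2^n+r\le2r$. The indicator that $a$ and $b$ are adjacent is the score given by $t_{\{a,b\}}$ from the proof of Lemma 2.2. So the graphs whose vectors are supported in a given set of $k$ coordinates have their adjacency vectors in an affine space of dimension at most $k$. Such a space projects injectively to at most $k$ of the adjacency coordinates, and hence contains at most $2^k$ zero-one vectors. All $2^{\binom n2}$ adjacency vectors occur. Therefore $(2M)^k\ge2^{\binom n2}$, which gives

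$$k\ge\binom n2\Big/(L+2).$$

For the upper bound, give position $j$ the cost $j-1+\log n\le2n$. Split the positions $1,\dots,n$ greedily into intervals of total cost at most $L-2n$. Every interval but the last has cost greater than $L-4n$. The number of intervals is thus at most

$$\frac{n^2/2+n\log n}{L-4n}+1=(1+o(1))\frac{n^2}{2L}+1 .$$

Fix a topological order for each graph. The collection of families in a given interval is determined by the set of earlier nodes, the nodes at the positions of the interval, and their parent sets. There are at most $2^n\cdot2^{L-2n}$ possibilities.

Introduce one indicator coordinate for each interval and each possible collection, at most $n2^{L-n}\le r$ coordinates in total. The vector $v_G$ is a linear function of these indicators, and every graph has exactly one non-zero indicator per interval. □

## References

[1] B. Andrews, G.F. Cooper, T.S. Richardson, P. Spirtes, The m-connecting imset and factorization for ADMG models, arXiv:2207.08963, 2022.

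[2] F. Bunke, H.W. Hamacher, F. Maffioli, A.M. Schwahn, Minimum cut bases in undirected networks, Discrete Applied Mathematics 158 (2010) 277–290.

[3] J. Cussens, D. Haws, M. Studený, Polyhedral aspects of score equivalence in Bayesian network structure learning, Mathematical Programming 164 (2017) 285–324. Numbering as in arXiv:1503.00829.

[4] Z. Dvir, A. Golovnev, O. Weinstein, Static data structure lower bounds imply rigidity, in: Proceedings of STOC 2019; arXiv:1811.02725.

[5] J. Friedman, A note on matrix rigidity, Combinatorica 13 (1993) 235–239.

[6] A. Gál, P.B. Miltersen, The cell probe complexity of succinct data structures, Theoretical Computer Science 379 (2007) 405–417.

[7] A.W. Goodman, On sets of acquaintances and strangers at any party, American Mathematical Monthly 66 (1959) 778–783.

[8] S. Hart, A note on the edges of the n-cube, Discrete Mathematics 14 (1976) 157–163.

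[9] R. Hemmecke, S. Lindner, M. Studený, Characteristic imsets for learning Bayesian network structure, International Journal of Approximate Reasoning 53 (2012) 1336–1349.

[10] Z. Hu, R.J. Evans, Towards standard imsets for maximal ancestral graphs, arXiv:2208.10436, 2022.

[11] T. Jaakkola, D. Sontag, A. Globerson, M. Meila, Learning Bayesian network structure using LP relaxations, in: Proceedings of AISTATS 2010, pp. 358–365.

[12] J. Johnson, P. Semnani, Characteristic imsets for cyclic linear causal models and the Chickering ideal, arXiv:2506.13407, 2025.

[13] R. Paturi, P. Pudlák, Circuit lower bounds and linear codes, Journal of Mathematical Sciences 134 (2006) 2425–2434.

[14] M. Studený, Probabilistic Conditional Independence Structures, Springer-Verlag, 2005.

[15] M. Studený, D.C. Haws, On polyhedral approximations of polytopes for learning Bayesian networks, Journal of Algebraic Statistics 4 (2013) 59–92.

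[16] M. Studený, J. Vomlel, A reconstruction algorithm for the essential graph, International Journal of Approximate Reasoning 50 (2009) 385–413.
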